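# Minimax estimation of a distribution function in Kolmogorov distance under Berkson and classical errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y=X+\varepsilon$ and $W=X+\delta$, where $X,\varepsilon,\delta$ are independent and the laws of the classical error $\varepsilon$ and the Berkson error $\delta$ are known. Phuong, Thuy and Doan (2022) bounded the pointwise mean squared error for estimating the distribution function of $W$ from a sample of $Y$, when the density of $X$ lies in a Sobolev ball of index $\alpha$. We move the supremum over the real line inside the expectation and find the exact order of the minimax risk, logarithmic factors included. The result covers every $\alpha>-1/2$ and every combination of ordinary smooth and supersmooth errors whose characteristic functions satisfy two-sided decay bounds and a condition on two derivatives. Gamma, Laplace, normal and Cauchy errors qualify. Under these conditions, the uniform risk has the order of the pointwise minimax risk at sample size $n$, $n/\ln n$ or $n/\ln\ln n$, and we determine which. For ordinary smooth errors of orders $\beta_\varepsilon>\beta_\delta+1/2$, a logarithm is lost exactly when $\alpha\ge1/2$, and one data-driven estimator is rate optimal for all $\alpha$ with $\alpha+\beta_\varepsilon>1/2$. For normal errors with $\operatorname{Var}\delta<\operatorname{Var}\varepsilon$, the uniform rate is faster than the earlier pointwise bound.

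**Keywords** Distribution function · Deconvolution · Berkson errors · Kolmogorov distance · Adaptation

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Suppose that a quantity $W$, such as an individual exposure, scatters around an ambient level $X$, and that this level is itself recorded with noise. The corresponding model is
$$W=X+\delta,\qquad Y=X+\varepsilon,$$
with $X,\delta,\varepsilon$ independent. Here $\delta$ is an error in the sense of Berkson (1950) and $\varepsilon$ is a classical error. Both have known laws. We observe independent copies $Y_1,\dots,Y_n$ of $Y$ and want to recover the cumulative distribution function (cdf) $F_W$.

For $\delta\equiv0$, pointwise estimation of the cdf was studied by Fan (1991), Dattner et al. (2011), Dattner and Reiser (2013) and, without global smoothness, Mynbaev et al. (2026). Delaigle (2007) estimated the density of $W$ when both errors are present. Butucea and Comte (2009) and Pensky (2017) treated general linear functionals; in several supersmooth regimes the bounds of Pensky match up to logarithms. Kim and Sen (2026) obtained polynomial rates for a normally smoothed mixing density under normal noise.

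The work closest to ours is Phuong et al. (2022), cited below as PTD. Its Theorem 4.2 bounds $\sup_x\mathbb E|\widehat F(x)-F_W(x)|^2$ over Sobolev balls of index $\alpha$. Its Theorem 4.4 gives lower bounds for $\alpha>1/2$, which match in some regimes.

A pointwise bound does not control the estimated curve as a whole. For that one needs the Kolmogorov risk $\mathbb E\sup_x|\widehat F(x)-F_W(x)|^2$, about which less is known. Söhl and Trabs (2012) proved a uniform central limit theorem for translation classes of functionals in the root-$n$ regime, assuming a bounded density and conditions on moments and derivatives. Adusumilli et al. (2020) approximated the law of the uniform deviation of a cdf estimator when $\delta\equiv0$. Lounici and Nickl (2011) found the minimax sup-norm rates for deconvolving a bounded density. We know of no determination of the minimax Kolmogorov risk in the regimes where it decays polynomially but more slowly than $1/n$, even for $\delta\equiv0$.

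We determine this risk for all $\alpha>-1/2$ and all ordinary smooth or supersmooth errors satisfying assumptions (M) and (R) below. The result strengthens Theorem 4.2 of PTD in three ways.

1. Each rate of that theorem is either shown to hold for the Kolmogorov risk, or shown to fail for it, with the exact loss. The restriction $\alpha+\beta_\varepsilon>1/2$ and assumption (A) of PTD are removed.
2. For two supersmooth errors, some of the rates are improved although the loss is stronger. All our rates have matching lower bounds.
3. In the ordinary smooth regime where PTD leave adaptation open, a single estimator attains the minimax Kolmogorov rate without knowledge of the Sobolev ball.

The main new device is a stopping rule based on the nonnegativity of the density of $X$. The bias at $x$ is bounded by the probability mass near $x$. When $\alpha<1/2$, only a few locations can carry enough mass to need the finest resolution, and they can be found from the data. This removes the logarithm that usually accompanies uniform loss.

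Section 2 introduces the assumptions and the estimators. Section 3 gives the basic error bounds and uniform consistency. Section 4 contains the main results, Section 5 works out examples, and Section 6 collects the proofs.

## 2 Notations and the estimators

### 2.1 Notations

The law, cdf and characteristic function of a random variable $U$ are $P_U,F_U,\varphi_U$, and $\|U\|_{(p)}:=(\mathbb E|U|^p)^{1/p}$. For a function $g$, we write $\|g\|_q$ for its $L^q(\mathbb R)$-norm and
$$\varphi_g(t):=\int e^{\mathrm itx}g(x)\,dx,\qquad |g|_\alpha^2:=\int|\varphi_g(t)|^2(1+t^2)^\alpha dt .$$
Throughout, the density $f_X$ of $X$ belongs to
$$\mathcal S(\alpha,L):=\{f:\ f\text{ is a density},\ |f|_\alpha^2\le L\},\qquad \alpha>-1/2,\quad L>0 .$$
Constants in $\lesssim$ and $\asymp$ may depend on $\alpha$, $L$ and the error laws. They do not depend on $n$, $f_X$, $x$ or the resolution levels, and $n$ is taken sufficiently large.

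We often use the density
$$u(x):=\frac{2(x-\sin x)}{\pi x^3}\asymp\frac1{1+x^2},\qquad \varphi_u(t)=(1-|t|)_+^2,$$
and its rescalings $u_w(x):=wu(wx)$.

### 2.2 The errors

Put $h_0(t):=\ln(1+|t|)$ and $h_\gamma(t):=|t|^\gamma$ for $\gamma>0$. For $\zeta\in\{\varepsilon,\delta\}$, let
$$\Phi_\zeta(t):=\exp\{-k_\zeta h_{\gamma_\zeta}(t)\},\qquad\gamma_\zeta\ge0,\quad k_\zeta>0 .$$
The error is supersmooth if $\gamma_\zeta>0$. It is ordinary smooth if $\gamma_\zeta=0$; we then write $\beta_\zeta:=k_\zeta$, so that $\Phi_\zeta(t)=(1+|t|)^{-\beta_\zeta}$. We also allow $\gamma_\delta=\beta_\delta=0$, which covers $\delta\equiv0$.

Our basic assumption is the decay condition of Theorem 4.2 of PTD.

**(M)** $|\varphi_\varepsilon|\asymp\Phi_\varepsilon$ and $|\varphi_\delta|\lesssim\Phi_\delta$ on $\mathbb R$.

Some results need one of the following regularity conditions.

**(R)** On $[1,\infty)$ we have $|\varphi_\delta|\gtrsim\Phi_\delta$, and both characteristic functions are $C^2$ with $|\varphi_\zeta^{(l)}(t)|\lesssim t^{l(\gamma_\zeta-1)}\Phi_\zeta(t)$ for $l=1,2$.

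**(R$_0$)** On $[1,\infty)$ we have $|\varphi_\delta|\gtrsim\Phi_\delta$ and $|\varphi_\varepsilon'(t)|\lesssim t^{(\gamma_\varepsilon-1)_+}\Phi_\varepsilon(t)$, and $\theta:=\varphi_\delta/|\varphi_\delta|$ is $C^2$ with $|\theta^{(l)}(t)|\lesssim t^{l(\gamma_\delta-1)_+}$ for $l=1,2$.

Under (M), condition (R) gives $|\theta^{(l)}(t)|\lesssim t^{l(\gamma_\delta-1)}$ and implies (R$_0$). Gamma, centred Laplace, normal and symmetric stable laws satisfy (M) and (R). The hypotheses of Theorem 4.4 of PTD imply (R$_0$).

### 2.3 The estimators

Write $\gamma:=\gamma_\delta$ and $h:=h_\gamma$. Let $t_j\ge0$ solve $h(t_j)=j$, and put $w_j:=t_j^{1-\gamma}$. For $j\ge1$,
$$t_j\ge1,\qquad t_{j+1}\asymp t_j,\qquad t_{j+1}-t_j\asymp w_j .$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $\chi_j(t):=\chi(h(t)-j)$, so that $|\chi_j^{(l)}|\lesssim w_j^{-l}$ for $l\le2$.

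Wiener's lemma says that if $g\in L^1$ and $\varphi_g$ has no zero on a compact set, then $1/\varphi_g$ agrees on that set with the Fourier transform of an $L^1$ function (Katznelson 2004, Chap. VIII). Applied to $g=u_w*P_\varepsilon$ with $w$ large, it yields a real $\omega_j\in L^1$ with $\varphi_{\omega_j}=\chi_j\varphi_\delta/\varphi_\varepsilon$. With $\mathbb F_n$ the empirical cdf of the sample, define
$$\widehat F_j:=\mathbb F_n*\omega_j,\qquad j\ge1 .$$
This is the inversion estimator of Dattner et al. (2011) and PTD with a smooth cut-off.

To describe its errors, let $Q(w):=w$ for $w\le1$, and for $w>1$ let
$$Q(w):=\begin{cases}1&\text{if }\gamma_\varepsilon>0\text{ or }\alpha+\beta_\varepsilon>1/2,\\ (1+\ln w)^{1/2}&\text{if }\gamma_\varepsilon=0,\ \alpha+\beta_\varepsilon=1/2,\\ w^{1/2-\alpha-\beta_\varepsilon}&\text{if }\gamma_\varepsilon=0,\ \alpha+\beta_\varepsilon<1/2.\end{cases}$$
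Both $Q(w)$ and $w/Q(w)$ are nondecreasing. Put
$$a:=\max\Big\{\alpha,\ (1-\gamma)\alpha,\ \frac{\gamma-1}2\Big\},\qquad m_j:=t_j^{-a}w_j^{-1/2},\qquad D_j:=\frac{\Phi_\delta(t_j)w_j}{t_j},$$
$$B_j:=m_jD_j,\qquad N_j:=\frac{D_j}{w_j^{1/2}\Phi_\varepsilon(t_j)},\qquad\sigma_j:=N_j\sqrt{\frac{Q(w_j)}n}.$$
Here $B_j$ will bound the bias. When $\gamma_\varepsilon=\gamma$, $\sigma_j$ will bound the standard deviation contributed by level $j$.

Our second estimator chooses the level locally. The weighted local mass
$$V_j(x):=D_j\,\mathbb E\,u(w_j(x-X))$$
has the unbiased estimator
$$\widehat V_j(x):=\frac1n\sum_{l=1}^nH_j(x-Y_l),\qquad \varphi_{H_j}(t):=\frac{D_j\,\varphi_u(t/w_j)}{w_j\,\varphi_\varepsilon(t)} .$$
Given $J\ge1$, let $\hat\jmath(x)$ be the first $j\le J$ with $\widehat V_j(x)\le\sigma_J$, or $J$ if there is none. Set
$$\widetilde F_J(x):=\widehat F_{\hat\jmath(x)}(x).$$

**Remark 1** Local choice of the resolution is familiar from Lepski et al. (1997), and Patschkowski and Rohde (2016) exploit regions of low density when there is no measurement error. The rule above estimates an upper bound for the bias directly. Any of our estimators can be made nondecreasing and $[0,1]$-valued by truncating it and taking the running supremum. Neither operation increases the Kolmogorov error.

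## 3 Uniform consistency

We begin with the bias.

**Lemma 3.1** *Under* (M), $\|\mathbb E\widehat F_j-F_W\|_\infty\lesssim B_j$. *If* (R) *also holds and $\gamma<1$, then $|\mathbb E\widehat F_j(x)-F_W(x)|\lesssim V_j(x)$ for all $x$.*

The next lemma controls the stochastic error. It needs no moments and no derivatives of the characteristic functions.

**Lemma 3.2** *Assume* (M). *Let $\varphi_K$ be bounded and vanish outside $I\cup(-I)$, where $I$ is an interval of length at most $w$. Put*
$$Z(x):=\frac1n\sum_{l=1}^nK(x-Y_l)-\mathbb EK(x-Y).$$
*Then $\mathbb E|Z(x)|^2\lesssim\|K\|_2^2\,Q(w)/n$. If $A\subset\mathbb R$ is covered by $M\le\infty$ intervals of length $1/w$, then for $p\ge2$,*
$$\Big\|\sup_A|Z|\Big\|_{(p)}\lesssim\min\{M,\max(1,w)\}^{1/p}\,\|K\|_2\left(\sqrt{\frac{pQ(w)}n}+\frac{p\sqrt w}n\right).$$
*The constants do not depend on $K,w,A,M,p$. For $w\ge1$ one may replace $Q(w)$ by $\max\{1,\|\varphi_Y\|_1\}$, and the constants are then absolute.*

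**Proposition 3.3** *Under* (M),
$$\mathbb E\|\widehat F_J-F_W\|_\infty^2\lesssim B_J^2+\frac1n+\frac{t_J^2}n\int_1^{t_{J+1}}\frac{|\varphi_\delta(t)|^2}{t^2|\varphi_\varepsilon(t)|^2}dt .$$
*In particular, the left side tends to zero uniformly over $\mathcal S(\alpha,L)$ if $J\to\infty$ slowly enough.*

## 4 Upper and minimax lower bounds

The pointwise and Kolmogorov minimax risks are
$$\mathcal R_n:=\inf_{\widehat F}\sup_{f_X\in\mathcal S(\alpha,L)}\sup_x\mathbb E|\widehat F(x)-F_W(x)|^2,\qquad \mathcal K_n:=\inf_{\widehat F}\sup_{f_X\in\mathcal S(\alpha,L)}\mathbb E\|\widehat F-F_W\|_\infty^2 .$$
The two tables below define a rate $\psi(z)$ and a factor $\lambda_n$. Together they cover all values of the parameters.

If both errors are ordinary smooth, put
$$s:=\alpha+\beta_\delta+\tfrac12,\qquad b:=\beta_\varepsilon-\beta_\delta .$$
The restriction $\alpha+\beta_\varepsilon>1/2$ of PTD is then $s+b>1$.

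| Case | Condition | $\psi(z)$ | $\lambda_n$ |
|---|---|---|---|
| O1 | $b<\min\{s,1/2\}$ | $z^{-1}$ | $1$ |
| O2 | $b=1/2<s$ | $z^{-1}\ln z$ | $\ln n$ |
| O3 | $b=s=1/2$ | $z^{-1}(\ln z)^{3/2}$ | $\ln n$ |
| O4 | $b=s<1/2$ | $z^{-1}(\ln z)^{1/2}$ | $1$ |
| O5 | $b>1/2,\ s+b>1$ | $z^{-2s/(2s+2b-1)}$ | $\ln n$ if $\alpha\ge1/2$, otherwise $1$ |
| O6 | $b>1/2,\ s+b=1$ | $(z^{-1}\sqrt{\ln z})^{2s}$ | $1$ |
| O7 | $b>s,\ s+b<1$ | $z^{-2s/(s+b)}$ | $1$ |

If at least one error is supersmooth, the cases are as follows.

| Case | Condition | $\psi(z)$ | $\lambda_n$ |
|---|---|---|---|
| S1 | $\gamma_\varepsilon<\gamma$, or $\gamma_\varepsilon=\gamma>0$ and $k_\varepsilon\le k_\delta$ | $z^{-1}$ | $1$ |
| S2 | $\gamma_\varepsilon=\gamma>0,\ k_\varepsilon>k_\delta$ | $z^{-\kappa}(\ln z)^{-\nu}$ | $\ln\ln n$ if $\gamma<1$ and $\alpha>0$, otherwise $1$ |
| S3 | $\gamma_\varepsilon>\gamma\ge0$ | $\tau^{-(2a+\gamma+1)}\Phi_\delta(\tau)^2$ | $1$ |

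Here
$$\kappa:=\frac{k_\delta}{k_\varepsilon},\qquad \nu:=\frac{2a(1-\kappa)+\gamma+1+\kappa(\gamma-1)_+}{\gamma},\qquad\tau:=\Big(\frac{\ln z}{2k_\varepsilon}\Big)^{1/\gamma_\varepsilon}.$$
We call the following cases *rough*: O4, O6, O7, O5 with $\alpha<1/2$, and S2 with $\gamma<1$ and $\alpha\le0$. All of them have $\alpha<1/2$.

**Theorem 4.1** *Let $\alpha>-1/2$, $L>0$, and assume* (M).

*(a) In every case that is not rough, $\mathcal K_n\lesssim\psi(n/\lambda_n)$. The bound is attained by $\widehat F_J$ with a deterministic $J$.*

*(b) If* (R) *holds, then $\mathcal K_n\lesssim\psi(n)$ in the rough cases. The bound is attained by $\widehat F_J$ in case O4 and by $\widetilde F_J$ otherwise, with a deterministic $J$.*

*(c) In every case other than O4,* (M) *alone gives $\mathcal R_n\lesssim\psi(n)$.*

**Theorem 4.2** *Let $\alpha>-1/2$, $L>0$, and assume* (M). *Assume either* (R), *or* (R$_0$) *and $\alpha\ge1/2$. Then in all cases $\mathcal R_n\gtrsim\psi(n)$ and $\mathcal K_n\gtrsim\psi(n/\lambda_n)$.*

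Since $\mathcal R_n\le\mathcal K_n$, the two theorems give our main conclusion.

**Corollary 4.3** *Under the assumptions of Theorem 4.2,*
$$\mathcal R_n\asymp\psi(n),\qquad\mathcal K_n\asymp\psi(n/\lambda_n).$$

**Remark 2** We compare this with earlier results.

(a) In cases O1, S1, S3, and S2 with $\gamma\ge1$, the bounds of Theorem 4.2 of PTD hold with the supremum inside the expectation, under (M) alone. Under (R), the same is true in the other cases of that theorem exactly when $\lambda_n=1$.

(b) In case S2, the exponent of $1/\ln n$ in PTD is $[2\alpha(1-\kappa)+\gamma+1]/\gamma$. This is strictly smaller than $\nu$ if $\gamma>1$ or $\alpha<0$, so their rate is then not optimal even pointwise.

(c) In case S3 with $\gamma>0$, the exponents in the upper and lower bounds of PTD differ by a factor $2^\gamma+o(1)$. Corollary 4.3 gives the risk up to a constant.

(d) Conditions (3.7) and (4.11) of PTD are incompatible when $\gamma_\varepsilon>1$, because $|\varphi_\varepsilon(t)|\le\int_t^\infty|\varphi_\varepsilon'|$. Their lower bounds therefore exclude normal $\varepsilon$, which (R$_0$) allows.

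(e) For $\delta\equiv0$, the pointwise upper bounds in O2, O3, O5 and O6 are due to Dattner et al. (2011). The factors $\ln n$ in O5 and $\ln\ln n$ in S2 have counterparts for densities in Lounici and Nickl (2011).

We turn to adaptation in case O5, the regime left open in Remark 3 of PTD. There $Q(w_j)=1$, so $\sigma_j$ does not involve $\alpha$ or $L$. Let $\bar J:=\lfloor\ln(n/\ln n)\rfloor$. Let $\widehat J$ be the first $J\le\bar J$ such that
$$\sup_x\min_{j\le J}\widehat V_j(x)\le\sigma_J, \tag{4.1}$$
or $\bar J$ if there is none. The estimator $\widetilde F_{\widehat J}$ will handle $\alpha<1/2$.

For larger $\alpha$ we use hard thresholding, in the spirit of Lounici and Nickl (2011):
$$\widehat F^{\rm th}:=\widehat F_1+\sum_{j=2}^{\bar J}(\widehat F_j-\widehat F_{j-1})\,\mathbb I\{\|\widehat F_j-\widehat F_{j-1}\|_\infty>2\vartheta_j\},$$
$$\vartheta_j:=C_1\sigma_j\sqrt{\widehat Q\ln n},\qquad\widehat Q:=1+\int_{-\ln n}^{\ln n}|\widehat\varphi_Y(t)|\,dt,$$
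where $\widehat\varphi_Y$ is the empirical characteristic function. Finally, put
$$r_n:=n^{-(1+\beta_\delta)/(1+2\beta_\varepsilon)} .$$
Take $\widehat F^{\rm th}$ if $\|\widehat F^{\rm th}-\widetilde F_{\widehat J}\|_\infty\le r_n\ln^2n$, and take $\widetilde F_{\widehat J}$ otherwise. Truncate the result to $[0,1]$ and call it $\widehat F^{\rm ad}$.

**Theorem 4.4** *Assume* (M) *and* (R), *with both errors ordinary smooth and $\beta_\varepsilon>\beta_\delta+1/2$. Let $C_1$ be sufficiently large, depending only on the error laws and $\chi$. Then for every $\alpha>\max\{-1/2,\ 1/2-\beta_\varepsilon\}$ and every $L>0$,*
$$\sup_{f_X\in\mathcal S(\alpha,L)}\mathbb E\|\widehat F^{\rm ad}-F_W\|_\infty^2\asymp\mathcal K_n .$$

For $\alpha<1/2$, this estimator attains the rate of Theorem 4.2(a) of PTD, adaptively and in Kolmogorov distance, with no logarithmic loss.

## 5 Examples

**Example 1** Consider the four error pairs in the simulations of PTD. If $\delta$ is Laplace and $\varepsilon$ is normal, then $\mathcal K_n\asymp(\ln n)^{-(\alpha+5/2)}$. For the other three pairs, $\mathcal K_n\asymp n^{-1}$.

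**Example 2** Let $\varepsilon$ be Laplace and $\delta\equiv0$. Then
$$\mathcal K_n\asymp\begin{cases}n^{-(2\alpha+1)/(2\alpha+4)}&\text{if }-1/2<\alpha<1/2,\\ (n/\ln n)^{-(2\alpha+1)/(2\alpha+4)}&\text{if }\alpha\ge1/2.\end{cases}$$

**Example 3** Let both errors be normal, with $\kappa=\operatorname{Var}\delta/\operatorname{Var}\varepsilon\in(0,1)$. Then
$$\mathcal K_n\asymp\mathcal R_n\asymp n^{-\kappa}(\ln n)^{-(1-\kappa)\max\{\alpha,1/2\}-(3+\kappa)/2}.$$
This is smaller than the pointwise bound of PTD by a factor of at least $(\ln n)^{\kappa/2}$.

**Example 4** Let $\delta$ and $\varepsilon$ be gamma with shapes $0.05$ and $0.45$, and let $\alpha=-0.35$. This is case O7, and $\mathcal R_n\asymp\mathcal K_n\asymp n^{-2/3}$. Conditions (A) and (3.9) of PTD hold here. Their Theorem 4.3, which asserts the rate $n^{-1}$ under those conditions, therefore needs a further hypothesis. Its proof uses a uniform bound on $\|\varphi_X\varphi_\varepsilon\|_1$.

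## 6 Proofs

We use repeatedly that $u(x-y)\gtrsim u(x)u(y)$ and that $u(wx)\lesssim u(vx)$ for $w\ge v$. Two integrations by parts give, for $v>0$,
$$|g(x)|\lesssim\big(\|\varphi_g\|_1+v^2\|\varphi_g''\|_1\big)\,u(vx). \tag{6.1}$$

**Proof of Lemma 3.1** Let $\check\chi_j$ have Fourier transform $\chi_j$, and put $R_j:=F_\delta-F_\delta*\check\chi_j$. Then $F_W-\mathbb E\widehat F_j=R_j*f_X$. The function $R_j$ vanishes at infinity and has distributional derivative $P_\delta-P_\delta*\check\chi_j$. Hence it is the $L^2$ function with
$$\varphi_{R_j}(t)=\mathrm it^{-1}(1-\chi_j(t))\varphi_\delta(t).$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$\|R_j*f_X\|_\infty\lesssim\sum_{k\ge j}D_kw_k^{-1/2}E_k^{1/2},\qquad E_k:=\int_{t_k}^{t_{k+1}}|\varphi_X|^2 .$$

We claim that $E_k\lesssim t_k^{-2a}$. The Sobolev condition gives $E_k\lesssim t_k^{-2\alpha}$, and $|\varphi_X|\le1$ gives $E_k\lesssim t_k^{1-\gamma}$. These suffice unless $\alpha<0$ and $\gamma<1$. In that case we use a classical argument of Wiener (see Shapiro 1975). The function $|\varphi_X|^2$ is a characteristic function, and the triangle function has a nonnegative Fourier transform. So for all $c\in\mathbb R$ and $w>0$,
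$$\int(1-|t|/w)_+|\varphi_X(t+c)|^2dt\le\int(1-|t|/w)_+|\varphi_X(t)|^2dt .$$
Take $w=t_{k+1}-t_k$ and let $c$ be the midpoint of $[t_k,t_{k+1}]$. This yields $E_k\lesssim w_k^{-2\alpha}=t_k^{-2(1-\gamma)\alpha}$ and proves the claim. Up to constants, $B_k$ is a decreasing exponential in $k$ times a power of $k$. Thus $\sum_{k\ge j}B_k\lesssim B_j$, which is the first assertion.

Now assume (R) and $\gamma<1$. For $l\le2$,
$$|\varphi_{R_j}^{(l)}(t)|\lesssim|t|^{-1-l(1-\gamma)}\Phi_\delta(t)\,\mathbb I\{|t|\ge t_j\}.$$
Hence $\|\varphi_{R_j}''\|_1\lesssim D_jw_j^{-2}$, and $x^2|R_j(x)|\lesssim D_jw_j^{-2}$ almost everywhere. If $k_\delta>0$, then also $\|R_j\|_\infty\lesssim\|\varphi_{R_j}\|_1\lesssim D_j$. If $k_\delta=0$, then $\|R_j\|_\infty\le1+\|\check\chi_j\|_1\lesssim1=D_j$ by (6.1). In both cases $|R_j|\lesssim D_ju(w_j\cdot)$. Convolving with $f_X\ge0$ gives the second assertion. □

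**Proof of Lemma 3.2** After splitting $\varphi_K$ into two parts, we may assume that it vanishes outside $I$. Then $\|K\|_\infty\le\sqrt w\|K\|_2$. The Fourier transform of $|K|^2$ is supported in $[-w,w]$ and bounded by $\|K\|_2^2$. Therefore
$$\varsigma^2(x):=\mathbb E|K(x-Y)|^2\le\|K\|_2^2\int_{-w}^w|\varphi_X\varphi_\varepsilon|\le\bar\varsigma^2:=CQ(w)\|K\|_2^2$$
for some $C\ge1$. The last step is trivial for $w\le1$ and follows from the Cauchy–Schwarz inequality for $w>1$. This proves the variance bound. Note also that $\int\varsigma^2(x)dx=\|K\|_2^2$.

For independent centred variables $\xi_l$ and $p\ge2$, Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1) gives
$$\mathbb E\Big|\sum\xi_l\Big|^p\le C^p\Big\{\Big(p\sum\mathbb E|\xi_l|^2\Big)^{p/2}+p^p\sum\mathbb E|\xi_l|^p\Big\}$$
with $C$ absolute. Put $\Theta:=\|K\|_2(\sqrt{pQ(w)/n}+p\sqrt w/n)$. We obtain
$$\mathbb E|Z(x)|^p\le C^p\Big\{\Big(\frac{p\varsigma^2(x)}n\Big)^{p/2}+p\Big(\frac{p\|K\|_\infty}n\Big)^{p-2}\frac{p\varsigma^2(x)}n\Big\}\le(C'\Theta)^p\,\frac{\varsigma^2(x)}{\bar\varsigma^2}.$$

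The spectrum of $Z$ lies in $I$. So $Z$ equals its convolution with a modulated and rescaled Schwartz function whose Fourier transform is $1$ on $I$ and whose modulus is at most $Cu_w$. By Jensen's inequality,
$$\sup_A|Z|^p\le C^p\int\bar u(y)|Z(y)|^pdy,\qquad\bar u(y):=\sup_{x\in A}u_w(x-y).$$
We have $\bar u\lesssim w$ and $\int\bar u\lesssim M$. Taking expectations gives
$$\mathbb E\sup_A|Z|^p\le(C\Theta)^p\min\{M,\ w/Q(w)\},$$
and $w/Q(w)\le\max(1,w)$. The class and the error law entered only through $\bar\varsigma$, which proves the last assertion. □

From now on we write
$$\widehat F_J-\mathbb E\widehat F_J=\sum_{j=1}^JZ_j,\qquad Z_1:=(\mathbb F_n-F_Y)*\omega_1 .$$
For $j\ge2$, $Z_j$ is the process of Lemma 3.2 for the primitive $K_j$ of $\omega_j-\omega_{j-1}$. Its Fourier transform is
$$\varphi_{K_j}(t)=\frac{\mathrm i}t\,(\chi_j-\chi_{j-1})(t)\,\frac{\varphi_\delta(t)}{\varphi_\varepsilon(t)},$$
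which is supported in $t_{j-1}\le|t|\le t_{j+1}$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|\mathbb F_n-F_Y\|_\infty>y)\le2e^{-2ny^2}$ (Massart 1990) gives
$$\big\|\,\|Z_1\|_\infty\big\|_{(p)}\lesssim\sqrt{p/n}. \tag{6.2}$$
If $\gamma_\varepsilon=\gamma$, then Plancherel's identity and $w_j\le t_j$ give
$$\|K_j\|_2\lesssim N_j,\qquad\|H_j\|_2\lesssim N_j. \tag{6.3}$$
Lemma 3.2 applies to both kernels with $w\asymp w_j$.

**Proof of Proposition 3.3** Combine Lemma 3.1, (6.2), and Lemma 3.2 with $K=\sum_{j=2}^JK_j$, $w=t_{J+1}$ and $p=2$. Use $Q(w)\le w$. □

We next record some facts about cases O5–O7 and S2. In these cases $\sqrt n\,\sigma_j$ is, up to constants, an increasing exponential in $j$ times a power of $j$. The exponent is $b-1/2$ in O5 and O6, $(b-s)/2$ in O7, and $k_\varepsilon-k_\delta$ in S2. Hence, for some $\eta>0$,
$$\sigma_j\lesssim e^{-\eta(k-j)}\sigma_k\qquad(j\le k). \tag{6.4}$$
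Put
$$\Lambda_j:=\frac{n\sigma_j^2}{B_j^2}=\frac{Q(w_j)t_j^{2a}}{\Phi_\varepsilon(t_j)^2},\qquad J(z):=\min\{j\ge1:\Lambda_j\ge z\}.$$
In O5, O6, O7 and S2 respectively, $\Lambda_j$ is of order
$$t_j^{2s+2b-1},\qquad t_j\sqrt j,\qquad t_j^{s+b},\qquad e^{2k_\varepsilon j}t_j^{2a-(\gamma-1)_+}.$$
Also $B_j^2=\Phi_\delta(t_j)^2t_j^{-(2a+\gamma+1)}$. It follows that, for large $z$,
$$\Lambda_{J(z)}\asymp z,\qquad B_{J(z)}^2\asymp\psi(z),\qquad w_j\lesssim zQ(w_j)\quad\text{for }j\le J(z). \tag{6.5}$$

The following lemma analyses the stopping rule. Write $\Xi_k:=|Z_k|+|\widehat V_k-V_k|$. For fixed $J$ and $j\le k\le J$, define
$$A_j:=\{x:V_i(x)>\sigma_J/2\text{ for all }1\le i<j\},\qquad S_{jk}:=\sup_{A_j}\Xi_k,$$
$$U_J:=\sigma_J+\sum_{j\le J}S_{jj}\Big(1+\sigma_J^{-1}\sum_{j<k\le J}S_{jk}\Big).$$
The sets $A_j$ are deterministic, $A_1=\mathbb R$, and a supremum over the empty set is $0$.

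**Lemma 6.1** *Assume* (M) *and* (R), *and consider a rough case other than O4. Let $J_*:=J(n)$. Suppose that $J\le J_*$ or, in case O5, that $J\le\bar J$. Put $J^+:=\max\{J,J_*\}$. Then $\|V_j\|_\infty\lesssim B_j$ for all $j$, and for every $x$,*
$$|\widetilde F_J(x)-F_W(x)|\lesssim\sigma_J+\sum_{k\le\hat\jmath(x)}\Xi_k(x)+B_J\,\mathbb I\Big\{\min_{j\le J}\widehat V_j(x)>\sigma_J\Big\}. \tag{6.6}$$
*Moreover, for each fixed $p\ge2$,*
$$\sigma_J+\sum_{k\le\hat\jmath(x)}\Xi_k(x)\le2U_J,\qquad\|U_J\|_{(p)}\lesssim e^{-\eta(J^+-J)/2}\sigma_{J^+}. \tag{6.7}$$

**Proof** If $\widehat V_{\hat\jmath(x)}(x)\le\sigma_J$, Lemma 3.1 bounds the bias at level $\hat\jmath(x)$ by a multiple of $V_{\hat\jmath(x)}(x)\le\sigma_J+\Xi_{\hat\jmath(x)}(x)$. Otherwise $\hat\jmath(x)=J$ and the bias is $O(B_J)$. This gives (6.6).

Let $j$ be the first index at most $J$ with $V_j(x)\le\sigma_J/2$, or $J$ if there is none. For $k\le j$ we have $x\in A_k$, so $\Xi_k(x)\le S_{kk}$. If $\hat\jmath(x)>j$, then $\widehat V_j(x)-V_j(x)>\sigma_J/2$. Hence $S_{jj}>\sigma_J/2$, and
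$$\sum_{j<k\le J}\Xi_k(x)\le2\sigma_J^{-1}S_{jj}\sum_{j<k\le J}S_{jk}.$$
This proves the first part of (6.7).

We now show that $A_j$ is small. In the cases considered, $\alpha<1/2$, $w_j\ge1$ and $m_j=w_j^{-1/2-\alpha}$. Fix $q>2$ with $1/q<1/2-\alpha$, and let $q'$ be the conjugate exponent. The Hausdorff–Young and Hölder inequalities give
$$\|V_j\|_q\lesssim D_jw_j^{-1}\|\varphi_X\mathbb I_{[-w_j,w_j]}\|_{q'}\lesssim D_jw_j^{-1/2-\alpha-1/q}=B_jw_j^{-1/q}.$$
Partition $\mathbb R$ into intervals $I$ of length $1/w_j$. On each of them $V_j$ varies by at most a constant factor, so
$$\sum_I\sup_IV_j^q\lesssim B_j^q .$$
In particular, $\|V_j\|_\infty\lesssim B_j$. For $2\le j\le J$, the set $A_j$ lies in $\{V_{j-1}>\sigma_J/2\}$. The number of intervals of length $1/w_{j-1}$ needed to cover it is therefore at most a constant times
$$(B_{j-1}/\sigma_J)^q\lesssim(B_j/\sigma_j)^q=(n/\Lambda_j)^{q/2}\lesssim e^{C(J^+-j)}.$$
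Since $w_k/w_{j-1}\lesssim e^{C(k-j)}$, it can be covered by $O(e^{C_0(J^+-j)})$ intervals of length $1/w_k$, for some constant $C_0$. For $j=1$ we use instead that $w_k\lesssim e^{C_0(J^+-1)}$.

For $k\le J$ we have $w_k\lesssim nQ(w_k)$. So Lemma 3.2, (6.2) and (6.3) give, for each fixed $p'\ge2$,
$$\|S_{jk}\|_{(p')}\lesssim e^{C_0(J^+-j)/p'}\sigma_k .$$
Take $p'\ge\max\{2p,4C_0/\eta\}$. By Hölder's inequality and (6.4),
$$\|U_J\|_{(p)}\lesssim\sum_{j\le J}e^{2C_0(J^+-j)/p'}\sigma_j\lesssim e^{-\eta(J^+-J)/2}\sigma_{J^+}.\qquad\square$$

In case O4 all levels contribute, and summing their separate bounds would lose a power of $\ln n$. We use chaining instead.

**Lemma 6.2** *Assume* (M) *and* (R). *In case O4, if $t_J\asymp n^{1/(2b)}$, then $\mathbb E\|\sum_{j=2}^JZ_j\|_\infty^2\lesssim\sqrt J/n$.*

**Proof** Here $0<b<1/2$. By (R) and (6.1),
$$|K_j(y)|+t_j^{-1}|K_j'(y)|\lesssim t_j^bu(t_jy). \tag{6.8}$$
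By symmetrization, it suffices to bound the second moment of
$$\sup_x\Big|\frac1n\sum_{j=2}^J\sum_{l=1}^n\xi_lK_j(x-Y_l)\Big|,$$
where the $\xi_l$ are independent random signs.

Fix an integer $q>2$ with $1/q<1-2b$. Let $\mathcal I_j$ be a partition of $\mathbb R$ into intervals of length $1/t_j$, and let $n_I$ be the number of observations in $I$. Consider the pairs $(j,l)$ for which the interval of $\mathcal I_j$ containing $Y_l$ has $n_I<q$. By (6.8), their total contribution is $O(n^{-1}\sum_jt_j^b)=O(n^{-1/2})$, uniformly in $x$.

Write the remaining sum as $n^{-1/2}\mathbb G(x)$. Let $P_{n,j}$ be the empirical measure restricted to the intervals of $\mathcal I_j$ with $n_I\ge q$. Given the data, $\mathbb G$ has sub-Gaussian increments for $d(x,x')^2:=\mathbb E_\xi|\mathbb G(x)-\mathbb G(x')|^2$. Expand the square and use $\sum_{k\le j}\|K_k\|_\infty\lesssim t_j^b$. This gives
$$d(x,x')^2\lesssim\sum_jt_j^b\int|K_j(x-y)-K_j(x'-y)|\,dP_{n,j}(y).$$

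For $x_0<\dots<x_M$, put $\Delta_j(y):=\sum_{i=1}^M|K_j(x_i-y)-K_j(x_{i-1}-y)|$. By (6.8),
$$\Delta_j\le\|K_j'\|_1\lesssim t_j^b,\qquad\sum_{I\in\mathcal I_j}\sup_I\Delta_j\lesssim Mt_j^b .$$
Hölder's inequality now yields
$$\sum_{i=1}^Md(x_i,x_{i-1})^2\lesssim M^{1-1/q}\,\Gamma,\qquad\Gamma:=\sum_{j=2}^Jt_j^{2b}\Big(\sum_{I\in\mathcal I_j}P_{n,j}(I)^q\Big)^{1/q}.$$
So the $d$-diameter of $\mathbb R$ is $O(\sqrt\Gamma)$, and a $\rho$-separated set has at most $\mathcal D(\rho):=1+(C\Gamma/\rho^2)^q$ points.

Dudley's inequality (van der Vaart and Wellner 1996, Corollary 2.2.5) bounds the sub-Gaussian norm of $\sup_{x,x'}|\mathbb G(x)-\mathbb G(x')|$ by a multiple of $\int_0^{\rm diam}\sqrt{\ln(1+\mathcal D(\rho))}\,d\rho$. Since $\mathbb G$ is continuous and vanishes at infinity, $\mathbb E_\xi\|\mathbb G\|_\infty^2\lesssim\Gamma$.

It remains to show that $\mathbb E\Gamma\lesssim\sqrt J$. Factorial moments give
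$$\mathbb E\big[n_I^q\,\mathbb I\{n_I\ge q\}\big]\le q^q\,\mathbb E[n_I(n_I-1)\cdots(n_I-q+1)]\le q^q(nP_Y(I))^q .$$
Put $c_i^2:=\int_{t_{i-1}\le|t|\le t_i}|\varphi_X|^2(1+t^2)^\alpha dt$, so that $\sum_ic_i^2\le L$. For $I\in\mathcal I_j$ we have $P_Y(I)\lesssim t_j^{-1}\inf_I(u_{t_j}*P_Y)$. Since $\alpha+\beta_\varepsilon=2b-1/2$, the Hausdorff–Young and Hölder inequalities give
$$\Big(\sum_{I\in\mathcal I_j}P_Y(I)^q\Big)^{1/q}\lesssim t_j^{1/q-1}\|u_{t_j}*P_Y\|_q\lesssim t_j^{1/q-1}\sum_{i\le j}c_it_i^{1-1/q-2b}.$$
By Jensen's inequality,
$$\mathbb E\Gamma\lesssim\sum_{j\le J}\sum_{i\le j}c_i(t_i/t_j)^{1-1/q-2b}\lesssim\sum_{i\le J}c_i\le\sqrt{LJ}.\qquad\square$$

**Proof of Theorem 4.1** The term $Z_1$ is always handled by (6.2).

*Case O1.* Take $t_J\asymp n^{1/(2s)}$, so that the bias is $O(t_J^{-s})=O(n^{-1/2})$. We have $\|K_j\|_2\lesssim t_j^{b-1/2}$ and $t_j^{b-1/2}Q(t_j)^{1/2}\lesssim t_j^{-c}$ for some $c>0$. Fix $p\ge2$ with $1/p<\min\{c,s-b\}$. By Lemma 3.2,
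$$\sum_{j=2}^J\big\|\,\|Z_j\|_\infty\big\|_{(p)}\lesssim\frac1{\sqrt n}\sum_jt_j^{1/p-c}+\frac1n\sum_{j\le J}t_j^{1/p+b}\lesssim\frac1{\sqrt n}.$$

*Case S1.* Assumption (M) also holds with $\Phi_\delta(t)=(1+|t|)^{-1}$. Build the estimator with this choice. Its bias is $O(t_J^{-1})$. Moreover, $\varphi_\delta/\varphi_\varepsilon$ is bounded, and $Q(t_j)\lesssim t_j^{1-2c}$ for some $c>0$. The preceding argument applies with $s=1$ and $b=0$.

*Cases O2 and O3.* Take $t_J\asymp n/\ln n$, so that $B_J^2\lesssim n^{-1}\ln n$. The kernel $K=\sum_{j=2}^JK_j$ has $\|K\|_2^2\lesssim\ln n$. Apply Lemma 3.2 with $w=t_{J+1}$. The variance is $O(n^{-1}Q(w)\ln n)=O(\psi(n))$. With $p=\ln n$, the second moment of the supremum is $O(\psi(n)\ln n)$, which is $O(\psi(n/\ln n))$.

*Case O4.* Take $t_J\asymp n^{1/(2b)}$. Then $B_J^2\asymp1/n$, and Lemma 6.2 applies.

*Cases O5–O7 and S2.* Take $J=J(n)$. The pointwise root mean squared error of $\widehat F_J$ is at most a constant times $B_J+\sum_{j\le J}\sigma_j\lesssim B_J$. By (6.5), this proves (c). In the rough cases, Lemma 6.1 gives
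$$\mathbb E\|\widetilde F_J-F_W\|_\infty^2\lesssim\sigma_J^2+B_J^2\asymp\psi(n).$$

In the cases that are not rough, take $J=J(n/\lambda_n)$ and $p=\max\{2,\lambda_n\}$. For $j\le J$ we have $\max(1,w_j)^{1/p}\lesssim1$, and $pw_j\lesssim nQ(w_j)$ by (6.5). Lemma 3.2 gives $\|\,\|Z_j\|_\infty\|_{(p)}\lesssim\sqrt{\lambda_n}\,\sigma_j$. By (6.4) and (6.5), the Kolmogorov risk is at most a constant times $B_J^2+\lambda_n\sigma_J^2\asymp\psi(n/\lambda_n)$.

*Case S3.* Take $z=n$ in the definition of $\tau$, so that $n\Phi_\varepsilon(\tau)^2=1$. Let $J=\lfloor h(\tau)\rfloor-2$. Then $B_J^2\asymp\psi(n)$ and $\tau-t_{J+1}\gtrsim\tau^{1-\gamma}$. Hence
$$n\Phi_\varepsilon(t_{J+1})^2\ge\exp(c\tau^{\gamma_\varepsilon-\gamma}).$$
The ratio $\Phi_\delta/\Phi_\varepsilon$ eventually increases to infinity, and $\Phi_\delta(t_{J+1})\asymp\Phi_\delta(\tau)$. So the last term in Proposition 3.3 is at most a constant times $\tau^2\Phi_\delta(\tau)^2\exp(-c\tau^{\gamma_\varepsilon-\gamma})=o(\psi(n))$. Also $1/n=o(\psi(n))$. □

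The lower bounds rest on a standard reduction to testing.

**Lemma 6.3** *For each large $n$, let $G\ge0$, and let $g_1,\dots,g_M$ $(M\ge1)$ be real integrable functions with integral zero. Put $g_0:=0$. Suppose that, uniformly in $n$ and $i$,*

*(i) $\|G\|_1+|G|_\alpha+|g_i|_\alpha\lesssim1$ and $|g_i|\lesssim u+G$;*

*(ii) $\displaystyle n\int\frac{(g_i*P_\varepsilon)^2}{(u+G)*P_\varepsilon}\lesssim\ln(1+M)$;*

*(iii) $\|F_\delta*(g_i-g_k)\|_\infty\ge\rho$ for $0\le i<k\le M$.*

*Then $\mathcal K_n\gtrsim\rho^2$ for every $L>0$. If $M=1$, then also $\mathcal R_n\gtrsim\rho^2$.*

**Proof** We have $|u_v|_\alpha\to0$ as $v\to0$. So for small fixed $v,c>0$, the density
$$f_0:=(1-c\|G\|_1)u_v+cG$$
satisfies $|f_0|_\alpha\le\sqrt L/2$ and $f_0\gtrsim u+G$. For small fixed $c'>0$, (i) shows that $f_i:=f_0+c'g_i\in\mathcal S(\alpha,L)$.

The Kullback–Leibler divergence is at most the $\chi^2$-divergence. By (ii), after decreasing $c'$, the divergence of the sample law under $f_i$ from that under $f_0$ is at most $\ln(1+M)/20$. Under this bound, every test between the $M+1$ hypotheses has maximal error probability at least an absolute positive constant (Tsybakov 2009, Theorem 2.2 for $M=1$ and Theorem 2.5 for $M\ge2$).

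The targets $F_\delta*f_i$ are $c'\rho$-separated in the sup-norm, so $\mathcal K_n\gtrsim\rho^2$. If $M=1$, apply the same argument at a point where $|F_\delta*g_1|\ge\rho/2$. □

Our perturbations occupy narrow frequency windows, as in Butucea and Tsybakov (2008). They cancel the phase of $\varphi_\delta$, as in Pensky (2017) and PTD. Put $v_j:=w_j$ under (R), and $v_j:=\min\{w_j,1\}$ under the alternative assumption of Theorem 4.2. Define $\phi_j$ and $G_j$ by
$$\varphi_{\phi_j}(t):=-\mathrm i\,\mathrm{sgn}(t)\,\chi_j(t)(1-\chi_j(t))\,\overline{\theta(t)},\qquad G_j(x):=m_jw_ju(v_jx).$$
The function $\phi_j$ is real and has integral zero. Its spectrum lies in $t_j\le|t|\le t_{j+1}$.

**Lemma 6.4** *Let the assumptions of Theorem 4.2 hold. Let $g=\sum_{j\in\mathcal J}\mu_j\phi_j$ be a finite sum with $\mu_j>0$.*

*(a) We have $m_j|\phi_j|\lesssim G_j$, $|\phi_j|_\alpha\lesssim1/m_j$, and $\|G_j\|_1+|G_j|_\alpha\lesssim1$.*

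*(b) If $\gamma_\varepsilon=\gamma$ and $0<v\le\min_{\mathcal J}v_j$, then*
$$\int\frac{(g*P_\varepsilon)^2(y)}{u(vy)}dy\lesssim\sum_{\mathcal J}\mu_j^2w_j\Phi_\varepsilon(t_j)^2 .$$
*In case S3, if also $v\le1$, this holds with an extra factor $t_j^{2\gamma_\varepsilon}$ in each term.*

*(c) We have $(F_\delta*g)(0)\asymp\sum_{\mathcal J}\mu_jD_j$. For every $v>0$ there are $M\gtrsim v^{-1}\min_{\mathcal J}w_j$ points $x_i\in[0,1/v]$ such that the functions $g_i:=g(\cdot-x_i)$ satisfy (iii) with $\rho=(F_\delta*g)(0)/2$.*

*(d) For $v\le1$, $u_v*P_\varepsilon\gtrsim u_v$. If* (R) *holds and $\gamma_\varepsilon=\gamma=0$, then*
$$G_j*P_\varepsilon\gtrsim t_j^{1-s-b}u(t_j\cdot),$$
*and $\bar G_J:=J^{-1/2}\sum_{j=1}^JG_j$ satisfies $\|\bar G_J\|_1+|\bar G_J|_\alpha\lesssim1$.*

**Proof** (a) We have $|\varphi_{\phi_j}^{(l)}|\lesssim v_j^{-l}$ for $l\le2$, so (6.1) gives the first bound. Next, $|\phi_j|_\alpha^2\lesssim w_jt_j^{2\alpha}\le m_j^{-2}$.

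If $v_j=w_j$, the definition of $a$ gives
$$\|G_j\|_1=m_j\le1,\qquad|G_j|_\alpha^2\lesssim t_j^{-2a}\max(1,w_j)^{2\alpha}\le1 .$$
Otherwise $v_j=1$ and $\alpha\ge1/2$, so $G_j=m_jw_ju$ with $m_jw_j\le1$.

(b) We have $1/u(vy)\asymp1+v^2y^2$. By Plancherel's identity, the integral is at most a constant times
$$\|\varphi_g\varphi_\varepsilon\|_2^2+v^2\|(\varphi_g\varphi_\varepsilon)'\|_2^2 .$$
The spectra of the $\phi_j$ overlap only at endpoints. On the $j$th of them, $v|\varphi_{\phi_j}'|\lesssim1$ and $|\varphi_\varepsilon|+v|\varphi_\varepsilon'|\lesssim\Phi_\varepsilon(t_j)$. In case S3 the last bound has an extra factor $t_j^{\gamma_\varepsilon}$. The claim follows.

(c) The Fourier transform of $F_\delta*\phi_j$ is the even nonnegative function $\chi_j(1-\chi_j)|\varphi_\delta|/|t|$. Hence $(F_\delta*\phi_j)(0)\asymp D_j$ and $\|F_\delta*\phi_j\|_2\lesssim D_jw_j^{-1/2}$.

Put $\Psi:=F_\delta*g$. Then $\|\Psi\|_2^2\lesssim\Psi(0)^2/\min_{\mathcal J}w_j$. So the symmetric set $E:=\{|\Psi|>\Psi(0)/2\}$, a neighbourhood of $0$, has measure $O(1/\min_{\mathcal J}w_j)$. Choose a maximal family of points in $[0,1/v]$ whose pairwise differences lie outside $E$. The sets $x_i+E$ cover $[0,1/v]$, which gives the bound on $M$. Evaluating at the points $x_i$ gives (iii).

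(d) We have $u_v*P_\varepsilon\gtrsim u_v\,\mathbb Eu(v\varepsilon)$, and $\mathbb Eu(v\varepsilon)\gtrsim1$ for $v\le1$.

For the second claim, let $\Upsilon$ have Fourier transform $\chi_j(1-\chi_j)/\varphi_\varepsilon$. By (R) and (6.1), $|\Upsilon|\lesssim t_j^{1+\beta_\varepsilon}u(t_j\cdot)$. On the other hand,
$$\mathbb E\Upsilon(-\varepsilon)=\frac1{2\pi}\int\chi_j(1-\chi_j)\asymp t_j .$$
Thus $\mathbb Eu(t_j\varepsilon)\gtrsim t_j^{-\beta_\varepsilon}$. Since $G_j=t_j^{-\alpha-1/2}u_{t_j}$, the bound on $G_j*P_\varepsilon$ follows.

Finally, $\sum_jt_j^{-\alpha-1/2}<\infty$, and
$$|\varphi_{\bar G_J}(t)|\lesssim J^{-1/2}(1+|t|)^{-\alpha-1/2}\,\mathbb I\{|t|\le t_J\}.$$
These give the two bounds on $\bar G_J$. □

**Proof of Theorem 4.2** We apply Lemma 6.3. The letters (a)–(d) refer to Lemma 6.4.

*Cases O1 and S1.* Take $M=1$, $G=0$ and $g_1=n^{-1/2}(u-u(\cdot-1))$. Since $|g_1|\lesssim n^{-1/2}u$, conditions (i) and (ii) hold. Condition (iii) holds with $\rho\asymp n^{-1/2}$.

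*Cases O5–O7 and S2, pointwise risk.* Let $j=J(n)$, $M=1$ and $g_1=m_j\phi_j$. Choose
$$(G,v):=\begin{cases}(G_j+\bar G_j,\ t_j)&\text{in O6},\\ (G_j,\ t_j)&\text{in O7},\\ (G_j+u_v,\ \min\{w_j,1\})&\text{in O5 and S2}.\end{cases}$$
Condition (i) follows from (a) and (d). In each case (d) gives $(u+G)*P_\varepsilon\gtrsim Q(w_j)u(v\cdot)$. By (b), the left side of (ii) is at most a constant times
$$\frac{nm_j^2w_j\Phi_\varepsilon(t_j)^2}{Q(w_j)}=\frac n{\Lambda_j}, \tag{6.9}$$
which is at most $1$. By (c) and (6.5), $\rho^2\asymp B_j^2\asymp\psi(n)$. This also settles $\mathcal K_n$ when $\lambda_n=1$.

*Cases O5 and S2 with $\lambda_n\to\infty$.* Here $\gamma<1$, $a=\alpha>0$ and $Q(w_j)=1$. Let $j=J(n/\lambda_n)$ and $g=m_j\phi_j$. We use the translates from (c), with $v\ge1$ chosen below. A shift by at most $1/v$ changes $u$ and $u(v\cdot)$ by bounded factors.

If $\alpha\ge1/2$, take $v=1$ and $G=0$. Then (i) holds because $m_jw_j\le1$, and $M\gtrsim w_j$.

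If $0<\alpha<1/2$, we are in case S2 under (R). Put $c:=\alpha\gamma(1-\gamma)$, $v:=w_jt_j^{-c}\ge1$ and $G:=m_jw_ju(v\cdot)$. Then $|g_i|\lesssim G$, and
$$\|G\|_1=m_jt_j^c\le1,\qquad|G|_\alpha^2\lesssim m_j^2w_j^2v^{2\alpha-1}\le t_j^{c-2\alpha\gamma}\le1 .$$
So (i) holds, and $M\gtrsim t_j^c$.

In both situations $\ln M\gtrsim\ln t_j\asymp\lambda_n$. We have $u*P_\varepsilon\gtrsim u$, so (b) with weight $1/u$ bounds the left side of (ii) by a multiple of $n/\Lambda_j\le\lambda_n$, as in (6.9). Finally, $\rho^2\asymp B_j^2\asymp\psi(n/\lambda_n)$.

*Case S3.* Let $j=\lceil h(\tau)\rceil+1$, with $z=n$ in the definition of $\tau$. Take $M=1$, $g_1=m_j\phi_j$, $v=\min\{w_j,1\}$ and $G=G_j+u_v$. Condition (i) holds by (a). By (b) and (d), the left side of (ii) is at most a power of $\tau$ times
$$n\Phi_\varepsilon(t_j)^2\le\exp(-c\tau^{\gamma_\varepsilon-\gamma}),$$
so it tends to zero. Also $\rho^2\asymp B_j^2\asymp\psi(n)$.

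*Cases O2–O4.* Let $J=\lfloor c\ln n\rfloor$ and
$$g=\mu\sum_{j\in\mathcal J}t_j^{\beta_\delta}\phi_j,$$
where $\mathcal J\subset\{1,\dots,3J\}$ has $J$ elements and $0<\mu\le n^{-1/2}\ln n$. For a small fixed $c>0$, (a) gives $|g|\lesssim u$ and $|g|_\alpha\lesssim1$. By (c), $\rho\asymp\mu J$.

In O2 and O3, take $\mathcal J=\{2J+1,\dots,3J\}$. Let $(G,v)=(0,1)$ in O2 and $(G,v)=(\bar G_J,t_J)$ in O3. By (d), $(u+G)*P_\varepsilon\gtrsim Q(t_J)u(v\cdot)$. Since $b=1/2$, (b) bounds the left side of (ii) by a multiple of $n\mu^2J/Q(t_J)$. This bound holds for $g$ and for its translates by at most $1/v$. Put
$$\mu^2:=\frac{\lambda Q(t_J)}{nJ},\qquad\text{so that}\qquad\rho^2\asymp\lambda\psi(n).$$
The choice $\lambda=1$, $M=1$ gives the bound on $\mathcal R_n$. For $\mathcal K_n$, (c) supplies $M\gtrsim e^J$ translates, so we may take $\lambda=\ln n$.

In O4, take $\mathcal J=\{1,\dots,J\}$, $G=\bar G_J$ and $M=1$. The Cauchy–Schwarz inequality gives
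$$\frac{(g*P_\varepsilon)^2}{\bar G_J*P_\varepsilon}\le\sqrt J\,\mu^2\sum_{j\le J}t_j^{2\beta_\delta}\frac{(\phi_j*P_\varepsilon)^2}{G_j*P_\varepsilon}.$$
By (d) and by (b) with $v=t_j$, each term of the sum has integral $O(t_j^{s-b})=O(1)$. So (ii) holds with $\mu^2=n^{-1}J^{-3/2}$, and then $\rho^2\asymp\sqrt J/n\asymp\psi(n)$. □

**Proof of Theorem 4.4** By Theorem 4.2, it suffices to bound the risk by a multiple of $\psi(n/\lambda_n)$. Let $J_*=J(n)$. Since $2s+2b-1>1$, we have $\bar J-J_*\to\infty$.

*The case $\alpha<1/2$.* If $\widehat J<\bar J$, the indicator in (6.6) vanishes for $J=\widehat J$. If $\widehat J=\bar J$, we use $B_{\bar J}\lesssim\sigma_{\bar J}$. Either way,
$$\|\widetilde F_{\widehat J}-F_W\|_\infty\lesssim U_{\widehat J}.$$
By Lemma 6.1, $\|V_{J_*}\|_\infty\lesssim B_{J_*}\asymp\sigma_{J_*}$. By (6.4), there is a fixed integer $c_0$ such that $\sigma_J\ge\max\{\sigma_{J_*},2\|V_{J_*}\|_\infty\}$ for all $J\ge J_*+c_0$.

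Suppose that $\widehat J>J$ for such a $J$. Then some $x$ has $\widehat V_j(x)>\sigma_J$ for all $j\le J$. Let $j\le J_*$ be the first index with $V_j(x)\le\sigma_J/2$. The point $x$ belongs to the set $A_j$ defined with $J_*$, and $\Xi_j(x)>\sigma_J/2$. Hence $U_{J_*}>\sigma_J/2$. By (6.7) and Markov's inequality,
$$\mathbb P(\widehat J>J)\lesssim(\sigma_{J_*}/\sigma_J)^6 .$$
Using (6.7) again, we obtain
$$\mathbb EU_{\widehat J}^2\le\sum_{J\le J_*+c_0}\mathbb EU_J^2+\sum_{J_*+c_0<J\le\bar J}\|U_J\|_{(4)}^2\,\mathbb P(\widehat J\ge J)^{1/2}\lesssim\sigma_{J_*}^2\asymp\psi(n).$$

By construction, the error of $\widehat F^{\rm ad}$ exceeds that of $\widetilde F_{\widehat J}$ by at most $r_n\ln^2n$. The exponent $s/(2s+2b-1)$ increases strictly with $\alpha$, and it equals the exponent of $1/n$ in $r_n$ at $\alpha=1/2$. So $r_n^2\ln^4n=o(\psi(n))$, which finishes this case.

*The case $\alpha\ge1/2$.* Put $Q_Y:=\max\{1,\|\varphi_Y\|_1\}\lesssim1$. Uniformly over the class,
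$$\int_{|t|>\ln n}|\varphi_Y|\to0,\qquad\Big\|\int_{-\ln n}^{\ln n}|\widehat\varphi_Y-\varphi_Y|\Big\|_{(4)}\lesssim\frac{\ln n}{\sqrt n}.$$
Hence $Q_Y\le\widehat Q\le Q_Y+2$ with probability $1-O(1/n)$.

Take $p=\ln n$. The last assertion of Lemma 3.2, together with (6.2) and (6.3), gives
$$\big\|\,\|\Xi_j\|_\infty\big\|_{(p)}\le C\sigma_j\sqrt{Q_Y\ln n}\qquad(j\le\bar J),$$
where $C$ depends only on the error laws and $\chi$. Let $C_1\ge e^2C$. By Markov's inequality and a union bound, there is an event $\Omega$ of probability $1-O(1/n)$ on which
$$\|\Xi_j\|_\infty\le\vartheta_j\lesssim\sigma_j\sqrt{\ln n}\qquad\text{for all }j\le\bar J .$$

We work on $\Omega$. Put $d_j:=\|\mathbb E(\widehat F_j-\widehat F_{j-1})\|_\infty\lesssim B_j$. If the $j$th term of $\widehat F^{\rm th}$ is kept, its error is at most $\vartheta_j<d_j$. If it is dropped, its error is $d_j\le3\vartheta_j$. Summing over $j$ and splitting at $J(n/\ln n)$ gives
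$$\|\widehat F^{\rm th}-F_W\|_\infty\lesssim\vartheta_1+\sum_{j=2}^{\bar J}\min\{\vartheta_j,B_j\}+B_{\bar J}\lesssim\psi(n/\ln n)^{1/2}\lesssim r_n\ln n. \tag{6.10}$$

Choose $j_1$ with $t_{j_1}\asymp n^{1/(1+2\beta_\varepsilon)}$, so that $\sigma_{j_1}\asymp r_n$. Since $\alpha\ge1/2$,
$$\|V_{j_1}\|_\infty\lesssim D_{j_1}t_{j_1}^{-1}\int_{-t_{j_1}}^{t_{j_1}}|\varphi_X|\lesssim r_n\sqrt{\ln n}.$$
On $\Omega$ the same bound holds for $\widehat V_{j_1}$. So (4.1) is satisfied by some $J=j_1+O(\ln\ln n)<\bar J$ with $\sigma_J\lesssim r_n\sqrt{\ln n}$, and $\widehat J\le J$. By (6.6) and (6.4),
$$\|\widetilde F_{\widehat J}-F_W\|_\infty\lesssim r_n\ln n .$$
Together with (6.10), this shows that $\widehat F^{\rm th}$ is selected on $\Omega$ for large $n$. On $\Omega$ the squared error is therefore $O(\psi(n/\ln n))$. Outside $\Omega$ it is at most $1$, which contributes $O(1/n)$. □
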